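# Dirichlet measures and the weak convergence of kernel density estimators in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** At rates slower than $\sqrt n$, the centred kernel estimator of a density $f$ on $\mathbb R^d$ is known to have no nondegenerate weak limit in $L^p(\mathbb R^d,\mu)$, $1\le p<\infty$, when $\mu$ has a bounded density. We determine how far the assumption on $\mu$ can be relaxed. Let $\mu$ be any probability measure, let $\log f$ be uniformly continuous, and consider bandwidths $h\to0$ with $nh^d\to\infty$. We prove that some kernel, bandwidth and rate give a nondegenerate limit if and only if $\mu$ is a Dirichlet measure, that is, the modulus of its Fourier transform has upper limit 1 at infinity. The kernel can then be taken in any prescribed $L^q$ with $q<2$. For square integrable kernels, the condition becomes that $\mu$ be purely atomic. The same statements hold for Gaussian $f$ when $\mu$ charges no hyperplane.

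**AMS Subject Classifications:** 62G07, 62G20, 60F17, 43A46.

**Keywords:** Kernel density estimator, weak convergence, $L^p$ space, singular measure, Dirichlet measure.

## 1 Introduction

Consider independent observations $X_1,X_2,\ldots$ distributed as a random vector $X$ with density $f$ on $\mathbb R^d$. By a kernel we mean an integrable Borel function $K:\mathbb R^d\to\mathbb R$ with integral 1. Given a nonrandom bandwidth $h=h(n)\to0$, the estimator of Rosenblatt (1956) and Parzen (1962) and its mean are
$$\widehat f_n(x)=\frac1n\sum_{k=1}^nK_h(x-X_k),\qquad f_n(x)=\mathbb E\widehat f_n(x),\qquad\text{where } K_h(u)=h^{-d}K(u/h).$$

Let $(r_n)$ be a nonrandom positive sequence. Extending work of Ruymgaart (1998), Nishiyama (2011) proved that $r_n(\widehat f_n-f_n)$ has no nondegenerate weak limit in $L^2(\mathbb R^d)$ if $r_n/\sqrt n\to0$. Stupfler (2014) showed that at such rates the only possible limit in $L^p(\mathbb R^d,\mu)$, $1\le p<\infty$, is 0, provided $K\in L^p(\mathbb R^d)$ and $\mu$ has a bounded density. Stupfler (2016) then proved that tight limits in the uniform topology vanish Lebesgue almost everywhere. These statements do not say what happens on a curve, a surface or a fractal set. Some condition on $\mu$ is certainly needed: when $\mu$ has finite support, the classical central limit theorem provides a nondegenerate limit.

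With a standard kernel, the errors at distinct points are asymptotically independent. One might therefore expect the impossibility theorem to hold for every measure without atoms. This is false. For example, let $d=2$, let $\phi$ be the standard normal density on $\mathbb R$, and take
$$K(u,v)=\pi^{-1}(1+u^2)\,\phi\big((1+u^2)^2v\big).\tag{1}$$
If $f$ is a Gaussian or Student density and $nh^5\to\infty$, then $\sqrt{nh^3}(\widehat f_n-f_n)$ has a nondegenerate Gaussian limit in $L^2$ of any segment of the horizontal axis. For the same densities and bandwidths, no kernel and no rate give a nondegenerate limit on a circle.

The property which separates the two cases comes from harmonic analysis. Write $e_\xi(x)=\exp(2\pi i\,\xi\cdot x)$ and $\mathcal F\mu(\xi)=\int e_\xi\,d\mu$. A probability measure $\mu$ is a *Dirichlet measure* if
$$\limsup_{\|\xi\|\to\infty}|\mathcal F\mu(\xi)|=1.$$
On the torus, such measures appear in the study of thin sets and as the spectral measures of rigid dynamical systems; see Host et al. (1986) and Remark 2.8 in Bergelson et al. (2014).

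Under a regularity hypothesis (H) on $\log f$, and for $nh^d\to\infty$, we show that a nondegenerate limit can exist only if $\mu$ is a Dirichlet measure. This holds for every kernel, centring and rate, even in the topology of convergence in measure. Conversely, for every Dirichlet measure and every $q<2$, we construct a smooth nonnegative kernel in $L^q(\mathbb R^d)$ which satisfies a functional central limit theorem along dyadic bandwidths. Under (H), the answer changes at $q=2$, where only the purely atomic measures remain.

Section 2 contains these results and some examples. In Section 3 we remove the bias from the construction. The lemmas are stated and proved in the Appendix.

## 2 Main results

Throughout, $\mu$ is a Borel probability measure on $\mathbb R^d$, and $L^p(\mu)=L^p(\mathbb R^d,\mu)$ has norm $\|\cdot\|_{p,\mu}$. Lebesgue norms are written $\|\cdot\|_p$. We let $L^0(\mu)$ be the Polish space of real Borel functions, modulo null sets, with the topology of convergence in $\mu$-measure. Weak limits are Borel measurable, and a limit is *nondegenerate* if it is not almost surely equal to a fixed function.

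If $\nu$ is a $\sigma$-finite measure equivalent to $\mu$, then every $L^p(\nu)$ embeds continuously in $L^0(\mu)$. Theorems 1 and 2 thus apply to all of these spaces.

We begin with a way of recognising Dirichlet measures. The device of taking differences of frequencies is classical; see Section 2.3 in Bergelson et al. (2014).

**Proposition 1.**

*(i) If $\mu$ is a Dirichlet measure, there are $\zeta_m\in\mathbb R^d$ such that $\|\zeta_m\|\to\infty$ and $\|e_{\zeta_m}-1\|_{2,\mu}\to0$.*

*(ii) Let $(\pi_n)$ be probability measures on $\mathbb R^d$ such that $\pi_n(B)\to0$ for every ball $B$, and set*
$$\Delta_n(x,y)=\int|e_\xi(x)-e_\xi(y)|^2d\pi_n(\xi).$$
*Suppose that for every $\varepsilon>0$ there is a countable Borel partition of $\mathbb R^d$ such that $\limsup_n\Delta_n(x,y)\le\varepsilon$ for $\mu\otimes\mu$-almost every pair $(x,y)$ lying in a common cell. Then $\mu$ is a Dirichlet measure.*

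**Proof of Proposition 1.** (i) Choose $(\xi_m)$ with $\|\xi_{m+1}-\xi_m\|\to\infty$ and $\mathcal F\mu(\xi_m)\to c$, where $|c|=1$. Then $\|e_{\xi_m}-c\|_{2,\mu}\to0$, and we may take $\zeta_m=\xi_{m+1}-\xi_m$.

(ii) Fix $\varepsilon\in(0,1)$. Select cells $A_1,\ldots,A_J$ of positive measure whose union has measure at least $1-\varepsilon$, and let $P$ be the orthogonal projection onto the span of their indicators. Then
$$\|e_\xi-Pe_\xi\|_{2,\mu}^2\le\varepsilon+\sum_{j=1}^J\frac1{2\mu(A_j)}\int_{A_j\times A_j}|e_\xi(x)-e_\xi(y)|^2d\mu(x)d\mu(y).$$
Since $\Delta_n\le4$, Fatou's lemma shows that the $\pi_n$-integral of the left-hand side has upper limit at most $3\varepsilon/2$. The set $\Xi=\{\xi:\|e_\xi-Pe_\xi\|_{2,\mu}^2\le4\varepsilon\}$ therefore satisfies $\liminf\pi_n(\Xi)>0$, so it is unbounded.

As $P$ has finite rank, there are $\xi_m\in\Xi$ such that $\|\xi_{m+1}-\xi_m\|\to\infty$ and $(Pe_{\xi_m})$ converges. Hence
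$$\limsup_{m\to\infty}\,[2-2\,\mathrm{Re}\,\mathcal F\mu(\xi_{m+1}-\xi_m)]=\limsup_{m\to\infty}\|e_{\xi_{m+1}}-e_{\xi_m}\|_{2,\mu}^2\le16\varepsilon.$$
Letting $\varepsilon\to0$ gives the result. ■

We say that **(H)** holds if $f$ is positive and at least one of the following is true:

**(Ha)** The function $\log f$ is uniformly continuous on $\mathbb R^d$.

**(Hb)** The function $\log f$ has a uniformly continuous gradient on $\mathbb R^d$, and $\mu$ vanishes on every affine hyperplane.

Hypothesis (Ha) covers the Laplace, logistic and Student densities, together with their products and finite mixtures. Hypothesis (Hb) allows for Gaussian densities. Our positive results only need the following condition:

**(C)** The function $f$ is continuous and $\sum_{z\in\mathbb Z^d}\sup_{z+[0,1]^d}f<\infty$.

Hypothesis (H) implies (C), and in particular that $f$ is bounded. Indeed, under (H) the function $\log f(t+s)+\log f(t-s)-2\log f(t)$ is bounded on $\{\|s\|\le1\}$, uniformly in $t$. Thus $f(t)\le C[f(t+s)+f(t-s)]$ for such $s$, and integrating gives $f(t)\le C'\int_{\|s\|\le1}f(t+s)ds$.

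In the next two theorems, $(b_n)$ is any sequence of nonrandom real Borel functions, for instance $b_n=f_n$ or $b_n=f$.

**Theorem 1.** *Assume that (H) holds, and that either $r_n/\sqrt n\to0$ or $nh^d\to\infty$. Let $K$ be any kernel. If $r_n(\widehat f_n-b_n)$ converges weakly in $L^0(\mu)$ to a nondegenerate limit, even along a subsequence, then $\mu$ is a Dirichlet measure.*

Nishiyama (2011) and Stupfler (2014) use the fact that integrals of $\widehat f_n$ against fixed bounded functions fluctuate at most at order $n^{-1/2}$. Its counterpart below is (8), which says that the fluctuations of the rescaled process are carried by frequencies tending to infinity. We show that convergence forces the corresponding characters to stay close to a compact subset of $L^2(\mu)$.

**Proof of Theorem 1.** By Lemma 2, $r_n/\sqrt n\to0$ in either case. Since $K$ need not be square integrable, we work with
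$$u_n=\sqrt n\,\big[\exp(ir_nK_h/n)-1\big].$$
This function is bounded, and $\|u_n\|_1\le\|K\|_1r_n/\sqrt n\to0$. Set
$$N_n(x)=\mathbb E|u_n(x-X)|^2,\qquad D_n(x,y)=\mathbb E|u_n(x-X)-u_n(y-X)|^2.\tag{2}$$
After multiplying $r_n$ by a constant and passing to a subsequence, $N_n$ and $D_n$ converge almost everywhere to functions $N$ and $D$ with the properties listed in Lemma 3.

*Step 1: a spectral representation.* We use a windowed Fourier transform (see Gröchenig, 2001), adjusted to the weight $f$. Let $\ell=\log f$, and let $\chi$ be a real Lipschitz function supported in the unit ball, with $\int\chi^2=1$. Define
$$B_x(a,t)=\chi(t-x-a)\,e^{\Phi_x(a,t)/2},\qquad\Phi_x(a,t)=\ell(t-x)-\ell(t)+\ell(a+x)-\ell(a).$$
Fix $R>0$. If $\|x\|\le R$, then $B_x(a,t)$ vanishes unless $\|t-a\|\le R+1$. For such $(a,t)$, the functions $x\mapsto\Phi_x(a,t)$ vanish at 0 and have a common modulus of continuity on $\{\|x\|\le R\}$. This is immediate under (Ha). Under (Hb) it holds because their gradients $\nabla\ell(a+x)-\nabla\ell(t-x)$ are uniformly bounded.

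Consequently there are a constant $C_R$ and a function $\omega_R$ tending to 0 at 0 such that, for all $t$ and all $\|x\|,\|y\|\le R$,
$$C_R^{-1}\le\int B_x(a,t)^2da\le C_R,\qquad\int[B_x(a,t)-B_y(a,t)]^2da\le\omega_R(\|x-y\|).\tag{3}$$
Put
$$m_a(x)=\sqrt{f(a+x)/f(a)},\qquad v_{n,a}(s)=u_n(-s)\chi(s-a)\sqrt{f(s)}.$$
The definition of $B_x$ gives the identity
$$u_n(x-t)\sqrt{f(t)}\,B_x(a,t)=m_a(x)\,v_{n,a}(t-x).\tag{4}$$
With $\mathcal Fv(\xi)=\int e_\xi(s)v(s)ds$, the Fourier transform in $t$ of the right-hand side is $m_a(x)e_\xi(x)\mathcal Fv_{n,a}(\xi)$. Let $\sigma_n$ be the measure $|\mathcal Fv_{n,a}(\xi)|^2da\,d\xi$ on $\mathbb R^d\times\mathbb R^d$; its total mass is $N_n(0)<\infty$. Plancherel's theorem, (3) and (4) yield, for $\|x\|,\|y\|\le R$,
$$\int m_a(x)^2d\sigma_n\ge C_R^{-1}N_n(x)\tag{5}$$
and
$$\Theta_n(x,y):=\int|m_a(x)e_\xi(x)-m_a(y)e_\xi(y)|^2d\sigma_n\le2C_RD_n(x,y)+2\omega_R(\|x-y\|)N_n(x).\tag{6}$$
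The triangle inequality separates moduli from phases:
$$\max\Big\{|m_a(x)-m_a(y)|,\ \tfrac12m_a(x)|e_\xi(x)-e_\xi(y)|\Big\}\le|m_a(x)e_\xi(x)-m_a(y)e_\xi(y)|.\tag{7}$$
Finally, Minkowski's inequality gives $\int|\mathcal Fv_{n,a}(\xi)|^2da\le\|f\|_\infty\|u_n\|_1^2$ for every $\xi$. Therefore
$$\sigma_n(\mathbb R^d\times B)\to0\quad\text{for every ball }B.\tag{8}$$

*Step 2: control of the moduli.* We claim that there is a Borel set $\Lambda\subset\mathbb R^d$ with the following two properties:

(a) for every $R$, the function $\log m_a(x)$ is bounded on $\{a\in\Lambda,\ \|x\|\le R\}$;

(b) $\liminf_n\sigma_n(\Lambda\times\mathbb R^d)>0$.

By Lemma 3(ii), there are $R,c>0$ such that $A_0=\{x:\|x\|\le R,\ c\le N(x)\le1/c\}$ has positive measure. Under (Ha), the set $\Lambda=\mathbb R^d$ satisfies (a), and (b) follows from (5) at a point of $A_0$ where $N_n\to N$.

Assume now (Hb). Uniformly in $a$, and locally uniformly in $x$,
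$$2\log m_a(x)=\nabla\ell(a)\cdot x+\mathrm O(1).\tag{9}$$
Hence $\Lambda=\{a:\|\nabla\ell(a)\|\le M\}$ satisfies (a) for every $M$.

Let $\eta=c/(9C_R)$. By Lemma 3(iii), $A_0$ has a subset $A_1$ of positive measure such that
$$2C_RD(x,y)+2\omega_R(\|x-y\|)N(x)\le\eta/2\qquad\text{for all }x,y\in A_1.$$
Fix $x\in A_1$ such that $N_n(x)\to N(x)$ and $D_n(x,\cdot)\to D(x,\cdot)$ almost everywhere. By (6) and Egorov's theorem, there is $A\subset A_1$ with $\mu(A)>0$ such that $\sup_{y\in A}\Theta_n(x,y)\le\eta$ for all large $n$.

By (9), there is a constant $C$ such that, for all $a$ and all $y\in A$,
$$|\nabla\ell(a)\cdot(y-x)|>C\quad\Longrightarrow\quad|m_a(y)-m_a(x)|\ge m_a(x)/2.$$
Since $A$ is bounded and $\mu$ charges no hyperplane, compactness of the unit sphere gives
$$\lim_{s\downarrow0}\ \sup_{\|\theta\|=1}\mu\{y\in A:|\theta\cdot(y-x)|\le s\}=0.$$
We can thus choose $M$ so large that, for every $a\notin\Lambda$, the inequality $|m_a(y)-m_a(x)|\ge m_a(x)/2$ holds for $y$ in a subset of $A$ of measure at least $\mu(A)/2$. Using (7), we get for large $n$
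$$\eta\,\mu(A)\ge\int_A\Theta_n(x,y)d\mu(y)\ge\frac{\mu(A)}8\int_{\{a\notin\Lambda\}}m_a(x)^2d\sigma_n.$$
On the other hand, (5) gives $\liminf\int m_a(x)^2d\sigma_n\ge9\eta$. It follows that $\liminf\int_{\{a\in\Lambda\}}m_a(x)^2d\sigma_n\ge\eta$. In view of (a), this proves (b).

*Step 3: conclusion.* Restrict $\sigma_n$ to $\Lambda\times\mathbb R^d$, normalise it to have mass 1, and let $\pi_n$ be its marginal in $\xi$. By (8) and (b), $\pi_n(B)\to0$ for every ball $B$. By (a), (b), (6) and (7), for every $R$ there is $C_R'$ such that
$$\limsup_{n\to\infty}\Delta_n(x,y)\le C_R'\big[D(x,y)+\omega_R(\|x-y\|)N(x)\big]$$
for almost every pair with $\|x\|,\|y\|\le R$.

Split $\mathbb R^d$ into the null set $\{N=\infty\}$ and countably many bounded sets on which $N$ is bounded. Given $\varepsilon>0$, subdivide each of the latter by means of Lemma 3(iii) and a grid of small cubes, so that the right-hand side is at most $\varepsilon$ within every cell. Proposition 1(ii) now shows that $\mu$ is a Dirichlet measure. ■

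The next result places two further constraints on any example in which $\mu$ has a continuous part.

**Theorem 2.** *Assume that $f$ is bounded, continuous and positive, that $nh^d\to\infty$, and that $\mu$ is not purely atomic. If $r_n(\widehat f_n-b_n)$ converges weakly in $L^0(\mu)$ to a nondegenerate limit, then $K\notin L^2(\mathbb R^d)$ and $r_n/\sqrt{nh^d}\to0$.*

**Proof of Theorem 2.** Rescale $r_n$ as in Lemma 3. The sequence $c_n=r_n/\sqrt{nh^d}$ is bounded by Lemma 2. Let $c$ be any of its limit points, and work along a subsequence on which $c_n\to c$ and the conclusions of Lemma 3 hold. With $\tau_n=r_n/(nh^d)\to0$, we have
$$N_n(x)=c_n^2\int\tau_n^{-2}\big|e^{i\tau_nK(v)}-1\big|^2f(x-hv)\,dv.\tag{10}$$

Suppose that $c>0$. Fatou's lemma gives $N(x)\ge c^2f(x)\int K^2$ almost everywhere. Thus $N>0$ almost everywhere and, since $N$ is almost everywhere finite, $K\in L^2(\mathbb R^d)$. For $x\ne y$ we then have
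$$|D_n(x,y)-N_n(x)-N_n(y)|\le2c_n^2\|f\|_\infty\int\Big|K(v)K\Big(v+\frac{y-x}h\Big)\Big|dv\to0,$$
as is seen by approximating $K$ in $L^2(\mathbb R^d)$ by compactly supported functions. Hence $D(x,y)=N(x)+N(y)$ for almost every pair off the diagonal.

Let $\mu_c\ne0$ be the continuous part of $\mu$, and choose $\eta>0$ with $\mu_c\{N>\eta\}>0$. By Lemma 3(iii), there is $A\subset\{N>\eta\}$ such that $\mu_c(A)>0$ and $D\le\eta$ on $A\times A$. The diagonal is $\mu_c\otimes\mu_c$-null, so some pair in $A\times A$ also has $D>2\eta$. This contradiction proves that $c_n\to0$.

If $K$ were square integrable, (10) would now give $N_n\le c_n^2\|f\|_\infty\|K\|_2^2\to0$, which is excluded by Lemma 3(ii). ■

We now show that every Dirichlet measure admits a nondegenerate limit. The construction comes arbitrarily close, in terms of exponents, to both constraints of Theorem 2.

**Theorem 3.** *Let $\mu$ be a Dirichlet measure, $p\in[1,\infty)$, $q\in[1,2)$ and $\varepsilon>0$. There exist $\beta\in(0,\varepsilon)$ and an even, nonnegative, infinitely differentiable kernel $K\in L^q(\mathbb R^d)$ with the following property. Let $f$ be any density satisfying (C), and let $h=2^{-j}$, where $j=j(n)\to\infty$ are integers such that $nh^{d+\varepsilon}\to\infty$. Then*
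$$\sqrt{nh^{d+\beta}}\,(\widehat f_n-f_n)$$
*converges weakly in $L^p(\mu)$ to a centred Gaussian process $G$ whose variance is positive at every point.*

The kernel has tall, thin, parallel ridges in its tails. They carry little mass but dominate the variance. The Dirichlet property lets us space them so that, after rescaling by $h$, they are almost invariant under translation by $\mu$-most points.

**Proof of Theorem 3.** Since $\mu$ is finite, we may assume that $p\ge2$. Fix
$$\gamma=\min(\varepsilon,d/p),\qquad0<\beta<\gamma(2-q)/q,\qquad\delta_k=2^{-k(d+\gamma)}.$$
In particular $\beta<\gamma<d$.

*Step 1: the kernel.* Let $\rho$ be an even smooth function with compact support in $(-1/2,1/2)$ and $\int\rho^2=1$. For $k\ge1$, the function
$$\rho_k(\theta)=\delta_k^{-1/2}\sum_{m\in\mathbb Z}\rho\big((\theta-m)/\delta_k\big)$$
is even and 1-periodic, and satisfies
$$\int_0^1|\rho_k|^s=\delta_k^{1-s/2}\int|\rho|^s,\qquad|\rho_k|\le C\delta_k^{-1/2},\qquad|\rho_k'|\le C\delta_k^{-3/2}.\tag{11}$$
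For the sequence in Proposition 1(i), the distance from $\zeta_m\cdot x$ to $\mathbb Z$ tends to 0 in $\mu$-measure. The same is then true of $2^j\zeta_m\cdot x$ for every fixed integer $j\ge0$. Starting from $\xi_0=(1,\ldots,1)$, we can therefore choose $\xi_1,\xi_2,\ldots$ successively so that $\|\xi_k\|\ge\delta_k^{-2}\|\xi_{k-1}\|$ and
$$\max_{0\le j\le2k}\int\sup_{\theta\in\mathbb R}\big|\rho_k(\theta+2^j\xi_k\cdot x)-\rho_k(\theta)\big|^2d\mu(x)\le\frac1k.\tag{12}$$

Let $\psi$ be an even smooth function which is positive on $\{1/2<\|u\|<1\}$ and zero elsewhere. Let $K^{(0)}$ be an even smooth density supported in the unit ball. For $l\in\mathbb Z$ and $k\ge1$, set
$$\psi_l(u)=2^{-l(d-\beta)/2}\psi(2^{-l}u),\qquad K^{(k)}(u)=\psi_k(u)\rho_k(\xi_k\cdot u).$$
At any point, at most one of the $K^{(k)}$, $k\ge0$, is nonzero. Covering the support of $\psi_k$ by $\mathrm O(2^{kd})$ unit cubes and using Lemma 4(i) and (11), we find
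$$\|K^{(k)}\|_s^s\le C\,2^{k[s\beta-(2-s)\gamma]/2},\qquad1\le s\le2.\tag{13}$$
This bound is summable in $k$ for $s=1$ and $s=q$. Choose $\kappa>0$ with $\kappa\sum_{k\ge1}\|K^{(k)}\|_1\le1$, and define
$$K=\kappa_0K^{(0)}+\kappa\sum_{k\ge1}K^{(k)},\qquad\kappa_0=1-\kappa\sum_{k\ge1}\int K^{(k)}\ge0.$$
The sum is locally finite, so $K$ is an even smooth kernel in $L^q(\mathbb R^d)$. It is nonnegative if we take $\rho\ge0$. The sign of $\rho$ plays no role in the rest of the proof.

*Step 2: moment bounds.* We shall apply Lemma 5 with $r_n=\sqrt{nh^{d+\beta}}$. The function $Y_n(x,t)=h^{(d+\beta)/2}K_h(x-t)$ decomposes as
$$Y_n=\kappa_0Y_n^*+\kappa\sum_{l>-j}Y_{n,l},$$
where
$$Y_n^*(x,t)=2^{j(d-\beta)/2}K^{(0)}(2^j(x-t)),\qquad Y_{n,l}(x,t)=\psi_l(x-t)\,\rho_{j+l}\big(2^j\xi_{j+l}\cdot(x-t)\big).$$
Boundedness of $f$ and (13) with $s=2$ give $\mathbb EY_{n,l}(x,X)^2\le C2^{l\beta}$. Bounding $\psi_l$ by its supremum instead, and summing over unit cubes with Lemma 4(i) and (C), gives $\mathbb EY_{n,l}(x,X)^2\le C2^{-l(d-\beta)}$. Put $w_l=\min(2^{l\beta},2^{-l(d-\beta)})$, which is summable over $\mathbb Z$. Uniformly in $x$, we thus have
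$$\mathbb EY_{n,l}(x,X)^2\le Cw_l,\qquad\mathbb EY_n^*(x,X)^2\le Ch^\beta.\tag{14}$$
As at most one term is nonzero at any point, $\mathbb EY_n(x,X)^2$ is uniformly bounded.

Next, by (11),
$$|Y_{n,l}|\le Ch^{-(d+\gamma)/2}2^{l(\beta+\gamma)/2},\qquad|Y_n^*|\le Ch^{-(d+\gamma)/2}.$$
Combining these bounds with (14), we obtain
$$n^{-(p-1)/2}\sup_x\mathbb E|Y_n(x,X)|^{p+1}\le C(nh^{d+\gamma})^{-(p-1)/2}\Big[1+\sum_{l\in\mathbb Z}2^{l(\beta+\gamma)(p-1)/2}w_l\Big].$$
The series converges because $\beta+(\beta+\gamma)(p-1)/2<p\gamma\le d$. Since $\gamma\le\varepsilon$, the right-hand side tends to 0. This is condition (c) of Lemma 5.

*Step 3: the covariance.* Let $(W_l)_{l\in\mathbb Z}$ be independent white noises on $\mathbb R^d$, and let $G$ be a measurable version of
$$G(x)=\kappa\sum_{l\in\mathbb Z}\int\psi_l(x-t)\sqrt{f(t)}\,dW_l(t).$$
Its covariance is
$$\Gamma(x,y)=\kappa^2\sum_{l\in\mathbb Z}\int\psi_l(x-t)\psi_l(y-t)f(t)\,dt.\tag{15}$$
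The $l$-th term is $\mathrm O(w_l)$ uniformly in $(x,y)$. Also $\Gamma(x,x)>0$, since $\sum_l\psi_l^2>0$ Lebesgue almost everywhere.

For a fixed integer $L$ and $j>2L$, define
$$V_n^L(x,t)=\kappa\sum_{|l|\le L}\psi_l(x-t)\,\rho_{j+l}(2^j\xi_{j+l}\cdot t).$$
The oscillating factors here do not depend on $x$. For $|l|\le L$ we have $j\le2(j+l)$, so (12) applies with $k=j+l$. Together with the evenness of $\rho_k$ and (14), it yields
$$\limsup_{n\to\infty}\int\mathbb E|Y_n(x,X)-V_n^L(x,X)|^2d\mu(x)\le C\sum_{|l|>L}w_l.\tag{16}$$

Fix integers $l\ge l'$ and write $k=j+l$, $k'=j+l'$. We claim that for every continuous compactly supported $\varphi$, as $j\to\infty$,
$$\int\varphi(t)\,\rho_k(2^j\xi_k\cdot t)\,\rho_{k'}(2^j\xi_{k'}\cdot t)\,dt\to\mathbb I_{\{l=l'\}}\int\varphi.\tag{17}$$
By Lemma 4(i) and the Cauchy–Schwarz inequality, the product of the two oscillating factors has $L^1$ norm at most 2 on every unit cube. We may thus assume that $\varphi$ is continuously differentiable.

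If $l=l'$, then (17) follows from Lemma 4(ii) applied to $\rho_k^2$, whose mean is 1. If $l>l'$, apply Lemma 4(ii) to $\rho_k$ with the test function $\varphi(t)\rho_{k'}(2^j\xi_{k'}\cdot t)$. By (11) and the growth of $\|\xi_k\|$, the integral is bounded in absolute value by
$$C\delta_k^{1/2}+C\delta_{k'}^{-3/2}\|\xi_{k'}\|/\|\xi_k\|\le2C\delta_k^{1/2}\to0.$$
This proves (17).

Take $\varphi(t)=\psi_l(x-t)\psi_{l'}(y-t)f(t)$ in (17). For all $x$ and $y$, we find that $\mathbb E[V_n^L(x,X)V_n^L(y,X)]$ converges to the sum of the terms $|l|\le L$ in (15), and it is bounded uniformly in $n$, $x$ and $y$. Using (16) and the Cauchy–Schwarz inequality, and then letting $L\to\infty$, we obtain condition (a) of Lemma 5. That lemma completes the proof. ■

The three theorems combine into the announced characterisation. The answer depends on the integrability of the kernel, but not on $p$.

**Corollary 1.** *Assume (H), and let $p\in[1,\infty)$ and $q\in[1,\infty]$. Consider the following assertion: there exist a kernel $K\in L^q(\mathbb R^d)$, a bandwidth $h\to0$ with $nh^d\to\infty$, and a sequence $(r_n)$ such that $r_n(\widehat f_n-f_n)$ has a nondegenerate weak limit in $L^p(\mu)$.*

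- *If $q<2$, the assertion holds if and only if $\mu$ is a Dirichlet measure.*
- *If $q\ge2$, it holds if and only if $\mu$ is purely atomic.*

**Proof of Corollary 1.** The first statement follows from Theorems 1 and 3. If $q\ge2$, then $L^1\cap L^q\subset L^2$, so Theorem 2 gives necessity.

Sufficiency for purely atomic $\mu$ is essentially the classical pointwise theorem. Assume $p\ge2$, take $K$ bounded with compact support, and let $r_n=\sqrt{nh^d}$. In the notation of Lemma 5, $\Gamma_n(x,y)$ converges boundedly to $f(x)\|K\|_2^2\mathbb I_{\{x=y\}}$, and the quantity in (c) is $\mathrm O((nh^d)^{-(p-1)/2})$. The lemma applies, with a limit made of independent Gaussian variables indexed by the atoms. ■

**Remark.** The Dirichlet property is often easy to check.

1. Purely atomic measures are Dirichlet, by simultaneous Diophantine approximation. So is any measure carried by a hyperplane: take $\xi$ normal to it.

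2. A measure which dominates a nonzero measure whose Fourier transform vanishes at infinity is not Dirichlet. This excludes measures with an absolutely continuous part, and surface measure on a sphere when $d\ge2$.

3. Arc length on the boundary of a triangle in $\mathbb R^2$ is not Dirichlet. Indeed, if $\xi\to\infty$ with converging direction, the Fourier transform of any side not orthogonal to that direction tends to 0. Under (Ha), a nondegenerate limit is therefore possible on each side, but not on the whole boundary.

4. Let $S\subset\mathbb N$ be infinite, and let $\mu_S$ be the law of $\sum_{k\in S}\epsilon_k2^{-k}$, where the $\epsilon_k$ are independent fair bits. If $S$ has unbounded gaps, then $\mathcal F\mu_S(2^k)\to1$ as $k$ runs through the left endpoints of longer and longer gaps. If consecutive elements of $S$ differ by at most $g$, then for large $|\xi|$,
$$|\mathcal F\mu_S(\xi)|=\prod_{k\in S}|\cos(\pi\xi2^{-k})|\le\cos(\pi2^{-g-1}).$$
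So $\mu_S$ is Dirichlet exactly when $S$ has unbounded gaps. Its Hausdorff dimension is the lower density of $S$. Under (H), nondegenerate limits thus exist for some measures of dimension 1 on the line, and fail to exist for some measures of arbitrarily small dimension.

We finish with the explicit kernel (1), for which the bandwidth need not be dyadic.

**Example.** The function (1) is a probability density, and it belongs to $L^q(\mathbb R^2)$ for $q<3/2$. Let $\mu$ be carried by the horizontal axis, which we identify with $\mathbb R$. Assume (C) and $nh^5\to\infty$, and take $r_n=\sqrt{nh^3}$. With $A_x=h^2+(x-t)^2$, the quantities in Lemma 5 are
$$Y_n(x,(t,z))=\pi^{-1}h^{-5/2}A_x\,\phi(A_x^2z/h^5)$$
and
$$\Gamma_n(x,y)=\pi^{-2}\iint A_xA_y\,\phi(A_x^2w)\phi(A_y^2w)f(t,h^5w)\,dw\,dt.$$
By the Cauchy–Schwarz inequality, the integral in $w$ is at most $F(t)=\sup_zf(t,z)$, and $F$ is integrable by (C). Dominated convergence, first in $w$ for $t\notin\{x,y\}$ and then in $t$, gives
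$$\Gamma_n(x,y)\to\Gamma(x,y)=\frac1{\pi^2\sqrt{2\pi}}\int\frac{(x-t)^2(y-t)^2}{\sqrt{(x-t)^8+(y-t)^8}}\,f(t,0)\,dt.$$
This is the covariance of the white noise integral of $\pi^{-1}(x-t)^2\phi((x-t)^4w)\sqrt{f(t,0)}$ over $(t,w)\in\mathbb R^2$.

Moreover, $|Y_n|>\eta\sqrt n$ forces $A_x>\eta\sqrt{nh^5}$. The expectation in condition (b) of Lemma 5 is thus at most the integral of $F$ over $\{t:A_x>\eta\sqrt{nh^5}\}$, which tends to 0. Hence $\sqrt{nh^3}(\widehat f_n-f_n)$ converges in $L^2(\mu)$ to a centred Gaussian process with covariance $\Gamma$. The limit is nondegenerate unless $f$ vanishes on the whole axis.

## 3 The bias term

Theorems 1 and 2 allow any centring, so they already apply to $r_n(\widehat f_n-f)$. To obtain a limit theorem for this process, we give the ridges of the kernel mean zero.

**Proposition 2.** *If nonnegativity is not required, the kernel in Theorem 3 can be chosen so that $\|f_n-f\|_\infty=\mathrm O(h^2)$ for every bounded, twice continuously differentiable density $f$ with bounded second derivatives.*

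**Proof of Proposition 2.** Carry out the construction with $\int\rho=0$. Fix $x$ and put
$$T(u)=f(x-hu)-f(x)+hu\cdot\nabla f(x).$$
Uniformly in $x$, we have $|T(u)|\le Ch^2\|u\|^2$ and $\|\nabla T(u)\|\le Ch^2\|u\|$. The series defining $K$ converges in $L^1(\mathbb R^d)$, and its terms are even and compactly supported. Hence
$$f_n(x)-f(x)=\kappa_0\int K^{(0)}T+\kappa\sum_{k\ge1}\int K^{(k)}T.$$
The first term is $\mathrm O(h^2)$. For $k\ge1$, the gradient of $\psi_kT$ has $L^1$ norm at most $Ch^22^{k(d+1)}$. Since $\rho_k$ has mean zero and $\|\xi_k\|\ge2^{2k(d+\gamma)}$, Lemma 4(ii) gives
$$\Big|\int K^{(k)}T\Big|\le Ch^22^{k(d+1)}/\|\xi_k\|\le Ch^22^{-2k\gamma}.$$
Summing over $k$ concludes the proof. ■

Let $\mu$ be a Dirichlet measure, take $\varepsilon<4$, and let $h$ be the largest integer power of 2 not exceeding $n^{-1/(d+4)}$. Then $nh^{d+\varepsilon}\to\infty$, and $r_n=\sqrt{nh^{d+\beta}}$ satisfies $r_nh^2\to0$. For every density satisfying (C) and the assumptions of Proposition 2, we conclude that
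$$r_n(\widehat f_n-f)\to G\quad\text{weakly in }L^p(\mu),\qquad r_n\asymp n^{(2-\beta/2)/(d+4)}.$$
The exponent can be made arbitrarily close to the usual $2/(d+4)$. By Theorem 2, the rate $n^{2/(d+4)}$ itself cannot give a nondegenerate limit with this bandwidth when $f$ is positive and $\mu$ has a continuous part.

## Appendix: auxiliary results and their proofs

The first lemma replaces variance computations when no moments are available.

**Lemma 1.** *If $f$ is bounded and $g\in L^1(\mathbb R^d)$ is real-valued, then*
$$\left|\ \Big|\mathbb E\exp\Big(i\sum_{k=1}^ng(X_k)\Big)\Big|^2-\exp\big(-n\mathbb E|e^{ig(X)}-1|^2\big)\right|\le\frac1n+n\|f\|_\infty^2\|g\|_1^2.$$

**Proof of Lemma 1.** Let $U=e^{ig(X)}-1$ and $V=\mathbb E|U|^2-|\mathbb EU|^2\in[0,1]$. The squared modulus on the left equals $(1-V)^n$, and
$$0\le e^{-nV}-(1-V)^n\le nV^2e^{-nV}\le1/n.$$
Replacing $V$ by $\mathbb E|U|^2$ changes $e^{-nV}$ by at most $n|\mathbb EU|^2\le n\|f\|_\infty^2\|g\|_1^2$. ■

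In the next two lemmas, $Z_n=r_n(\widehat f_n-b_n)$, and $n$ may be restricted to a subsequence.

**Lemma 2.** *Assume that $f$ is bounded, continuous and positive, and that $nh^d\to\infty$. If $Z_n$ converges weakly in $L^0(\mu)$, then $r_n=\mathrm O(\sqrt{nh^d})$.*

**Proof of Lemma 2.** Otherwise $\lambda_n=\sqrt{nh^d}/r_n\to0$ along a subsequence. Then $\lambda_nZ_n\to0$ in probability in $L^0(\mu)$, so that
$$\int|\mathbb Ee^{i\lambda_nZ_n(x)}|^2d\mu(x)\to1.\tag{18}$$
Apply Lemma 1 to $g(t)=\tau_nK((x-t)/h)$, with $\tau_n=(nh^d)^{-1/2}$. Here $n\|g\|_1^2=h^d\|K\|_1^2\to0$ and
$$n\mathbb E|e^{ig(X)}-1|^2=\int\tau_n^{-2}|e^{i\tau_nK(v)}-1|^2f(x-hv)\,dv.$$
By Fatou's lemma, the lower limit of this integral is at least $f(x)\int K^2\in(0,\infty]$. Therefore $\limsup|\mathbb Ee^{i\lambda_nZ_n(x)}|^2<1$ for every $x$. A second use of Fatou's lemma contradicts (18). ■

The third lemma expresses weak convergence in terms of the functions defined in (2).

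**Lemma 3.** *Assume that $f$ is bounded, that $r_n/\sqrt n\to0$, and that $Z_n$ converges weakly in $L^0(\mu)$ to a nondegenerate limit $G$. After multiplying $(r_n)$ by a positive constant depending only on the law of $G$, there are Borel functions $N$ and $D$ with values in $[0,\infty]$ such that:*

*(i) along a subsequence, $N_n\to N$ $\mu$-almost everywhere and $D_n\to D$ $\mu\otimes\mu$-almost everywhere;*

*(ii) $N<\infty$ $\mu$-almost everywhere and $\mu\{N>0\}>0$;*

*(iii) for every $\eta>0$, there is a countable Borel partition of $\mathbb R^d$ such that $D(x,y)\le\eta$ whenever $x$ and $y$ lie in a common cell.*

**Proof of Lemma 3.** Realise $G$ on the Polish space $\Omega=L^0(\mu)$, endowed with the law of $G$, and take a version which is jointly measurable on $\Omega\times\mathbb R^d$. By Fubini's theorem, $G(x)$ is nonconstant for $x$ in a set of positive measure. For each such $x$, we have $|\mathbb Ee^{i\lambda G(x)}|<1$ for all but countably many $\lambda$. Hence some $\lambda>0$ has this property on a set of positive measure. Rescale $r_n$ so that $\lambda=1$, and define
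$$N(x)=-\log|\mathbb Ee^{iG(x)}|^2,\qquad D(x,y)=-\log|\mathbb Ee^{i[G(x)-G(y)]}|^2.$$
Then $\mu\{N>0\}>0$.

For each $\lambda$, the map $g\mapsto e^{i\lambda g}$ is bounded and continuous from $L^0(\mu)$ to complex $L^1(\mu)$. Skorokhod's representation theorem thus gives $\mathbb Ee^{i\lambda Z_n(\cdot)}\to\mathbb Ee^{i\lambda G(\cdot)}$ in $L^1(\mu)$. In the same way, $\mathbb Ee^{i[Z_n(x)-Z_n(y)]}\to\mathbb Ee^{i[G(x)-G(y)]}$ in $L^1(\mu\otimes\mu)$. Along a subsequence, these convergences hold almost everywhere, simultaneously for $\lambda=1,1/2,1/3,\ldots$

Let $g_{n,x}(t)=r_nK_h(x-t)/n$, so that $n\|g_{n,x}\|_1^2\to0$. Applying Lemma 1 to $g_{n,x}$ and to $g_{n,x}-g_{n,y}$ proves (i).

For almost every $x$, there is an integer $m$ such that $\mathbb Ee^{iZ_n(x)/m}\to\mathbb Ee^{iG(x)/m}\ne0$. By Lemma 1, $n\mathbb E|e^{ig_{n,x}(X)/m}-1|^2$ is then bounded. Since $|e^{i\theta}-1|\le m|e^{i\theta/m}-1|$, so is $N_n(x)$. This completes the proof of (ii).

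Finally, $x\mapsto e^{iG(x)}$ is a Borel map into the separable space $L^2(\Omega)$, and
$$|\mathbb Ee^{i[G(x)-G(y)]}|\ge1-\tfrac12\mathbb E|e^{iG(x)}-e^{iG(y)}|^2.$$
Pulling back a countable Borel partition of $L^2(\Omega)$ into sets of small diameter proves (iii). ■

The fourth lemma collects two standard facts about rapidly oscillating functions.

**Lemma 4.** *Let $w$ be continuous and 1-periodic on $\mathbb R$, and let $\zeta\in\mathbb R^d$ with $\|\zeta\|\ge\sqrt d$.*

*(i) For every translate $Q$ of $[0,1]^d$ and every $\theta\in\mathbb R$, we have $\int_Q|w(\theta+\zeta\cdot t)|dt\le2\int_0^1|w|$.*

*(ii) If $\varphi$ is continuously differentiable with compact support, then*
$$\left|\int\varphi(t)w(\zeta\cdot t)dt-\Big(\int_0^1w\Big)\int\varphi\right|\le\frac2{\|\zeta\|}\Big(\int_0^1|w|\Big)\int\|\nabla\varphi\|.$$

**Proof of Lemma 4.** Some coordinate of $\zeta$ has absolute value $b\ge1$. Integrate in that coordinate first. An interval of length $b$ is covered by at most $2b$ periods, which gives (i).

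For (ii), let $\bar w=\int_0^1w$ and $W(\theta)=\int_0^\theta(w-\bar w)$. The function $W$ is periodic and bounded by $2\int_0^1|w|$. It remains to write $w(\zeta\cdot t)-\bar w=\|\zeta\|^{-2}\zeta\cdot\nabla[W(\zeta\cdot t)]$ and integrate by parts. ■

The last lemma is a form of the Hilbert space central limit theorem suited to our setting. Its conditions are only required for $x$ in a set of full $\mu$-measure.

**Lemma 5.** *Assume that $f$ is bounded and $r_n/\sqrt n\to0$. Let*
$$Y_n(x,t)=n^{-1/2}r_nK_h(x-t),\qquad\Gamma_n(x,y)=\mathbb E[Y_n(x,X)Y_n(y,X)],$$
*and let $G$ be a measurable centred Gaussian process with bounded covariance $\Gamma$. Suppose that:*

*(a) $\sup_{n,x}\Gamma_n(x,x)<\infty$, $\Gamma_n\to\Gamma$ in $L^1(\mu\otimes\mu)$, and $\int\Gamma_n(x,x)d\mu(x)\to\int\Gamma(x,x)d\mu(x)$;*

*(b) $\mathbb E\big[Y_n(x,X)^2\mathbb I_{\{|Y_n(x,X)|>\eta\sqrt n\}}\big]\to0$ for every $x$ and every $\eta>0$.*

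*Then $Z_n=r_n(\widehat f_n-f_n)$ converges weakly to $G$ in $L^2(\mu)$. The convergence holds in $L^p(\mu)$, for a given $p\ge2$, if (b) is replaced by*

*(c) $n^{-(p-1)/2}\sup_x\mathbb E|Y_n(x,X)|^{p+1}\to0$.*

**Proof of Lemma 5.** We have
$$Z_n(x)=n^{-1/2}\sum_{k=1}^n[Y_n(x,X_k)-\mathbb EY_n(x,X)],$$
and $|\mathbb EY_n(x,X)|\le\|f\|_\infty\|K\|_1r_n/\sqrt n\to0$. Condition (a) thus gives $\mathbb E\|Z_n\|_{2,\mu}^2\to\mathbb E\|G\|_{2,\mu}^2$ and $\mathbb E\langle Z_n,H\rangle^2\to\mathbb E\langle G,H\rangle^2$ for every $H\in L^2(\mu)$. Consequently, for an orthonormal basis $(H_m)$,
$$\lim_{M\to\infty}\lim_{n\to\infty}\sum_{m>M}\mathbb E\langle Z_n,H_m\rangle^2=0.\tag{19}$$

By (b) and dominated convergence, there are $\eta_n\to0$ such that replacing $Y_n$ by $Y_n\mathbb I_{\{|Y_n|\le\eta_n\sqrt n\}}$ changes $Z_n$ by a term tending to 0 in $L^2(\mathbb P\otimes\mu)$. After this change, $\langle Z_n,H\rangle$ is a sum of independent centred variables bounded by $2\eta_n\|H\|_{2,\mu}$. Lindeberg's theorem shows that $\langle Z_n,H\rangle$ converges in distribution to $\langle G,H\rangle$.

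In a separable Hilbert space, convergence in distribution of all linear functionals together with (19) implies weak convergence (van der Vaart and Wellner, 1996, Theorem 1.8.4). This proves the first statement.

Condition (c) implies (b) by Markov's inequality. By the inequality of Rosenthal (1970), it also gives
$$\mathbb E|Z_n(x)|^{p+1}\le C\Big[\Gamma_n(x,x)^{(p+1)/2}+n^{-(p-1)/2}\mathbb E|Y_n(x,X)|^{p+1}\Big]=\mathrm O(1)$$
uniformly in $x$. By Hölder's inequality, the intersection of a compact subset of $L^2(\mu)$ with a closed ball of $L^{p+1}(\mu)$ is compact in $L^p(\mu)$. Hence $(Z_n)$ is tight in $L^p(\mu)$, and its only possible limit is the law of $G$. ■
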